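\documentclass[aps,prl,onecolumn,10pt,notitlepage,nofootinbib,letterpaper]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\av}{\operatorname{av}_\tau}
\newcommand{\db}{\bar d}

\begin{document}

\title{\large\bf Sharp Speed Limits for Selected Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under strong positive selection, a sufficiently regular random variable becomes log-normal. We determine how fast this can happen when only the logarithmic asymptotics of its tail are prescribed. For every light (Weibull-type) tail of index $\alpha$, the relative entropy to the nearest log-normal law after $t$ generations is at least $\alpha/(12t)$, on average over $\tau\le t\le c\tau$ with $c>1$ fixed and $\tau\to\infty$. In the same sense, the Kolmogorov distance to the three-parameter log-gamma family is at least $(0.0053\ldots)\,\alpha/t$. Similar bounds hold for heavy (log-Weibull) tails of index $\beta>1$, $\beta\ne2$, when $t$ is continuous, and all the constants are attained. In discrete generations heavy tails escape these bounds. Any law can then be the limiting shape, and the relative entropy can decay as fast as $\exp[-\epsilon(t)\,t^{1/(\beta-1)}]$ for any $\epsilon(t)\to0$, although for $\beta\neq2$ not with constant $\epsilon$. The lower bounds come from a theorem on arbitrary sequences of distributions whose free energy has a $C^4$ limit with positive curvature.
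\end{abstract}

\maketitle

\paragraph{\textbf{Introduction}.}
In their 1928 paper on extreme values \cite{FT}, Fisher and Tippett observed that the largest member of a normal sample approaches its limit law ``with extreme slowness''. Their remedy was to use a neighbouring member of the family of limit laws, with a shape parameter that drifts with the sample size. The errors of the two approximations were determined half a century later \cite{Hall,Cohen}.

Smerlak and Youssef \cite{SY} have proposed a parallel theory for selection. To a positive random variable $W$ they associate the selected value $S_tW$, with law
\begin{equation}\label{sel}
\mathbb{P}(S_tW\in dw)\propto w^t\,\mathbb{P}(W\in dw).
\end{equation}
If $W$ is a fitness, integer values of $t$ count generations. They argue that $S_tW$ is attracted to a family $\Pi(\mu,\sigma;\gamma)$ of flipped log-gamma laws, and to its log-normal members when $W$ is unbounded. For the relative entropy to the attractor they give the rate $O(t^{-1})$ for light tails and $O(t^{-\beta/(\beta-1)})$ for heavy tails of index $\beta$. In the latter case Smerlak \cite{Sm} also obtained the leading term formally, up to a numerical factor. The rigorous classification of the limits of $\ln S_tW$ along real $t$ (normal or gamma) and of their domains of attraction is due to Balkema, Kl\"uppelberg and Resnick \cite{BKR1,BKR2}, who also consider gamma approximations.

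The rates in \cite{SY,Sm} are found by differentiating an asymptotic equivalence, so they describe the regular members of a tail class. But a tail class leaves a great deal of freedom, and we know of no earlier lower bound that covers all its members. Could a well-chosen ancestral distribution converge faster? In the central limit theorem it can, since matching moments gives any polynomial rate \cite{BCG}. How much is gained by letting $\gamma$ drift, as Fisher and Tippett would? And does it matter whether $t$ is real or counts generations?

In this paper we answer these three questions. We first show that the convergence of a free energy to a smooth limit with positive curvature is enough to force the usual Edgeworth error, on average over the tilt (Theorem~\ref{general}). No independence, density or limit theorem is assumed. This gives time-averaged lower bounds, with the best constants, for every light or heavy tailed $W$ (Theorem~\ref{speed}). We then construct populations that evolve by abrupt takeovers (Theorem~\ref{jumps}). They show that the exponents in the averages cannot be lowered, and that light and heavy tails behave in opposite ways in discrete generations. Table~\ref{tab} summarizes the results.

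\paragraph{\textbf{Fisher's theorem and its derivatives}.}
For a law $P$ on $\R$ with cumulant-generating function $\psi$, write $P_t(dx)=e^{tx-\psi(t)}P(dx)$ for its tilt. If $P$ is the law of $\ln W$, then $P_t$ is the law of $\ln S_tW$. Let $\mu$, $\sigma$, $K_3$ and $K_4$ be the mean, standard deviation, skewness and excess kurtosis of $P_t$, and let $Y_t$ be the corresponding standardized variable. Differentiating $\psi$ gives
\begin{equation}\label{fisher}
\mu'=\sigma^2,\qquad (1/\sigma)'=-\tfrac12R_3,\qquad R_3'=\sigma R_4,
\qquad\text{where}\quad R_3=K_3,\quad R_4=K_4-\tfrac32K_3^2 .
\end{equation}
The first identity is Fisher's fundamental theorem. The curve $R_4=0$ is the parabola that carries the attractors in the skewness--kurtosis plane of \cite{SY}, and $\sigma^2R_4$ is the Schwarzian derivative of $\mu$. Thus $R_3$ vanishes identically only when $\mu(t)$ is linear, and $R_4$ only when it is a M\"obius function. A light tail gives $\mu(t)\sim\alpha^{-1}\ln t$, which is neither.

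This suggests a lower bound, but there are two obstacles. First, a distance between distributions does not control cumulants, which can be changed at will by a small and remote mass. We overcome this by comparing each distribution with its recent past and near future. Second, all the bending of $\mu(t)$ could take place in brief episodes. This does occur, and it decides which averages can be bounded.

\paragraph{\textbf{Assumptions and further definitions}.}
We use the tail classes of \cite{SY}. We assume $-\ln\mathbb{P}(\ln W>x)\sim V(x)$ as $x\to\infty$, and put $m(t)=(V')^{-1}(t)$ and $N(t)=t^2m'(t)$. There are two cases:
\begin{itemize}
\item \textit{Light tails.} $V(x)=Ae^{\alpha x}$ with $A,\alpha>0$. We set $b=1$. Here $m(t)=\alpha^{-1}\ln[t/(\alpha A)]$ and $N(t)=t/\alpha$.
\item \textit{Heavy tails.} $V(x)=Bx^\beta$ with $B>0$ and $\beta>1$. We set $b=\beta/(\beta-1)$. Here $m(t)=[t/(\beta B)]^{b-1}$ and $N(t)=(b-1)\,t\,m(t)$.
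\end{itemize}
In both cases $N(t)\propto t^b$. It will play the part of the number of summands in the central limit theorem.

Let $Z=Z_0$ be standard normal, with density $\phi$ and distribution function $\Phi$. Let $H_j$ be the monic Hermite polynomials, so that $\E f^{(j)}(Z)=\E[f(Z)H_j(Z)]$. For $k\neq0$ let $Z_k=k\Gamma_\gamma-1/k$, where $\Gamma_\gamma$ is a unit-scale gamma variable of shape $\gamma=k^{-2}$. Then $Z_k$ has mean $0$, variance $1$, skewness $2k$ and excess kurtosis $6k^2$. For $\theta=(\theta_1,\theta_2,k)$ with $\theta_2>0$, let $G_\theta$ be the law of $\theta_1+\theta_2Z_k$, and put $\theta^0=(0,1,0)$. We use the two families
\[
\cG_3=\{G_\theta:k=0\},\qquad \cG_4=\{G_\theta:k\in\R\}.
\]
On the logarithmic scale, $\Pi$ is the half $k\le0$ of $\cG_4$. Tilting $G_\theta$ by $z$, with $k\theta_2z<1$, gives the member with parameters
\begin{equation}\label{tiltG}
\Big(\theta_1+\frac{\theta_2^2z}{1-k\theta_2z},\ \frac{\theta_2}{1-k\theta_2z},\ k\Big).
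\end{equation}

We write $Pf=\int f\,dP$, and $\|\cdot\|$ for the Kolmogorov norm (the supremum norm of the distribution function). The errors to be bounded are
\[
D(P)=\inf_{G\in\cG_3}D(P\Vert G),\qquad d_r(P)=\inf_{G\in\cG_r}\|P-G\|\qquad(r=3,4),
\]
where $D(\cdot\Vert\cdot)$ is relative entropy. They are the same whether computed for $S_tW$ or for its logarithm. The first infimum is attained by matching mean and variance, and $2d_3^2\le D$ by Pinsker's inequality. For unbounded $W$ the relative entropy to any $\Pi(\mu,\sigma;\gamma)$ with $\gamma<\infty$ is infinite, so $D(P_t)$ is also the relative entropy to the whole family $\Pi$. Finally, define
\begin{equation}\label{cr}
c_r=\frac1{r!}\,\min_{\deg q\le r-2}\ \sup_y\,|H_{r-1}(y)-q(y)|\,\phi(y),
\end{equation}
where $q$ runs over polynomials. Numerically, $c_3\approx0.0370$ and $c_4\approx0.0107$.

\paragraph{\textbf{Nearly Gaussian tilts.}}
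Three lemmas remove the first obstacle. Let $\cP$ be the set of smooth functions which, together with each of their derivatives, grow at most polynomially.

\begin{lemma}\label{family}
(a) For $f\in\cP$, the map $\theta\mapsto G_\theta f$ is $C^1$. Its gradient at $\theta^0$ is $\big(\E f'(Z),\E f''(Z),\frac13\E f'''(Z)\big)$.

(b) If $G_{\theta_n}$ converges weakly to a non-degenerate law, then that law is some $G_\theta$, and $\theta_n\to\theta$.
\end{lemma}

\begin{proof}
(a) Only the dependence on $k$ needs comment. Let $U$ be the product of a gamma$(3)$ and a beta$(2,2)$ variable, independent of each other and of $Z_k$. Then $\E U^j=3(j+1)!/(j+3)$. From $\ln\E e^{zZ_k}=\sum_{j\ge2}k^{j-2}z^j/j$ we get $\partial_k\ln\E e^{zZ_k}=\frac13z^3\E e^{zkU}$ for small $z$, and by analyticity for all imaginary $z$. Hence
\[
\E f(Z_k)-\E f(Z)=\frac13\int_0^k\E f'''(Z_s+sU)\,ds
\]
for $f(y)=e^{i\xi y}$. Fourier inversion extends this to $C_c^\infty$, and a cut-off extends it to $\cP$. The integrand is continuous, because the law of $Z_s$ is weakly continuous in $s$ and has locally bounded moments.

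(b) Suppose that $|k_n|\to\infty$ along a subsequence, so that $\gamma\to0$. Then $(\Gamma_\gamma)^\gamma$ tends to the uniform law on $[0,1]$. The quantiles of $\Gamma_\gamma$ at levels $0<a<a'<a''<1$ therefore satisfy $q_{a'}-q_a=o(q_{a''}-q_{a'})$, and affine images of $\Gamma_\gamma$ can only have degenerate weak limits. So $k_n$ is bounded, and the claim follows from the convergence of types theorem.
\end{proof}

The functionals $f\mapsto\E f^{(j)}(Z)$, $0\le j\le3$, are linearly independent on $C_c^\infty$. By (a) and the inverse function theorem, there are $f_0,\dots,f_3\in C_c^\infty$ such that
\begin{equation}\label{chart}
|\kappa-\tilde\kappa|+|\theta-\tilde\theta|\le C\max_i|\kappa\, G_\theta f_i-\tilde\kappa\, G_{\tilde\theta}f_i|
\qquad\text{for $(\kappa,\theta)$, $(\tilde\kappa,\tilde\theta)$ near $(1,\theta^0)$.}
\end{equation}

\begin{lemma}\label{escape}
Let $Q^n$ tend weakly to the standard normal law. Suppose that their moment-generating functions $M_n$ are finite on $[-6,6]$ and that $\sup_{|z|\le6}d_4(Q^n_z)\to0$. Then $M_n(z)\to e^{z^2/2}$ uniformly on $[-5,5]$, together with each derivative.
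\end{lemma}

\begin{proof}
By Vitali's theorem it suffices to prove pointwise convergence on $[-6,6]$. Fatou's lemma gives $\liminf M_n(z)\ge e^{z^2/2}$. Suppose that $\rho M_n(z)\ge e^{z^2/2}$ along a subsequence, for some $z$ and some $0<\rho<1$. By symmetry we may take $z>0$. Since $M_n(0)=1$, there are $z_n\in(0,z]$ with $\rho M_n(z_n)=e^{z_n^2/2}$, and we may assume $z_n\to z_*$. The distribution functions of $Q^n_{z_n}$ then converge pointwise to $F(y)=\rho\,\Phi(y-z_*)$. So do the distribution functions $F_n$ of some members of $\cG_4$.

If $k_n>1$, then $F_n$ is concave where it is positive. If $k_n\le1$, then $1-F_n$ is log-concave: for $|k_n|\le1$ the density is log-concave, and for $k_n<-1$ the function $1-F_n$ is concave where it is positive. Hence $F$ or $\ln(1-F)$ is concave on $\R$. This is impossible, since both are bounded and non-constant.
\end{proof}

\begin{lemma}\label{twotilts}
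Let $Q^n$ be as in Lemma~\ref{escape}, with mean $0$ and variance $1$. Fix $r\in\{3,4\}$. Suppose that $d_r(Q^n_{z_n^\pm})<\epsilon_n\to0$ for some $z_n^+\in[\frac12,3]$ and $z_n^-\in[-3,-\frac12]$. Let $k_n=0$ if $r=3$, and let $2k_n$ be the skewness of $Q^n$ if $r=4$. Then
\[
Q^nf-\E f(Z_{k_n})=O(\epsilon_n)\qquad\text{for every }f\in\cP .
\]
\end{lemma}

\begin{proof}
We drop the index $n$. Choose $G^\pm\in\cG_r$ within $\epsilon$ of $Q_{z^\pm}$. By Lemmas~\ref{escape} and \ref{family}(b), the parameters of $G^\pm$ are $(z^\pm,1,0)+o(1)$. We can therefore undo the tilts using \eqref{tiltG}, and write
\[
M(z^\pm)\,e^{-z^\pm y}\,G^\pm(dy)=\kappa^\pm G_{\theta^\pm}(dy),\qquad G_{\theta^\pm}\in\cG_r,\qquad(\kappa^\pm,\theta^\pm)\to(1,\theta^0).
\]
The same operation applied to $Q_{z^\pm}$ returns $Q$. If $f\in\cP$ vanishes near $\mp\infty$, integration by parts gives
\begin{equation}\label{half}
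|Qf-\kappa^\pm G_{\theta^\pm}f|\le\epsilon\,M(z^\pm)\int\big|(fe^{-z^\pm y})'\big|\,dy=O(\epsilon).
\end{equation}
Both signs apply to $f_0,\dots,f_3$, so \eqref{chart} gives $(\kappa^+,\theta^+)-(\kappa^-,\theta^-)=O(\epsilon)$. Now split an arbitrary $f\in\cP$ into a part vanishing near $-\infty$ and a part vanishing near $+\infty$. By \eqref{half} and Lemma~\ref{family}(a), $Qf-\kappa^+G_{\theta^+}f=O(\epsilon)$. The choices $f=1,y,\dots,y^{r-1}$ show that $\kappa^+=1+O(\epsilon)$ and $\theta^+=(0,1,k)+O(\epsilon)$. One more use of Lemma~\ref{family}(a) finishes the proof.
\end{proof}

\paragraph{\textbf{A lower bound from the free energy.}}
We next treat an arbitrary sequence of laws. Selected values will be a special case.

\begin{theorem}\label{general}
Let $\Lambda$ be $C^4$ on an open interval $J$, with $\Lambda''>0$. Let $P^N$ be laws on $\R$, indexed by a sequence of reals $N\to\infty$. Suppose that their cumulant-generating functions are finite on $J$ and satisfy, for some constants $a_N$,
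\[
[\psi_N(u)-a_Nu]/N\to\Lambda(u)\qquad(u\in J).
\]
Put $\lambda_3=\Lambda'''/(\Lambda'')^{3/2}$ and $\lambda_4=\Lambda''''/(\Lambda'')^2-\frac32\lambda_3^2$. For every compact interval $I\subset J$ and every continuous $\chi>0$ on $I$,
\begin{align}
\liminf\ N\int_I D(P^N_u)\,\chi\,du&\ \ge\ \frac1{12}\int_I\lambda_3^2\,\chi\,du,\label{gD}\\
\liminf\ N\int_I d_3(P^N_u)^2\,\chi\,du&\ \ge\ c_3^2\int_I\lambda_3^2\,\chi\,du,\label{g3}\\
\liminf\ N\int_I d_4(P^N_u)\,\chi\,du&\ \ge\ c_4\int_I|\lambda_4|\,\chi\,du.\label{g4}
\end{align}
The same holds when the integrals on the left are replaced by Riemann sums on equally spaced grids of mesh $h=O(1/N)$.
\end{theorem}

\begin{proof}
An integral is the average of its Riemann sums over the translates of the grid $\mathbb{Z}/N$, so one of these sums does not exceed it. It therefore suffices to treat grids. By translating $P^N$ we may assume $a_N=0$, and we omit the index $N$. Take $(r,p)=(3,2)$ for \eqref{gD} and \eqref{g3}, and $(r,p)=(4,1)$ for \eqref{g4}. Pass to a subsequence realizing the lower limit, which we may assume finite. Using Pinsker's inequality in the case of \eqref{gD}, we then have
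\begin{equation}\label{budget}
h\sum_{u\in I\cap\,\text{grid}}d_r(P_u)^p=O(1/N).
\end{equation}
Fix compact intervals $I_0\subset I_1\subset I$, each in the interior of the next. Let $[u]$ be the largest grid point not exceeding $u$, and put $d[u]=d_r(P_{[u]})$, so that $\int_{I_1}d[u]^p\,du=O(1/N)$. By convexity, $\mu/N\to\Lambda'$ locally uniformly on $J$. In particular,
\begin{equation}\label{mass}
\frac1N\int_{u_1}^{u_2}\sigma^2\,du\to\int_{u_1}^{u_2}\Lambda''\,du\qquad(u_1,u_2\in J).
\end{equation}
We proceed in six steps.

\emph{Step 1: the distance is uniformly small.}
If $X$ has law $P_u$, then uniformly on $I$
\[
1+\frac{\sigma(u)^2}{2N^2}\le\E\cosh\frac{X-\mu(u)}N\le\exp\frac{\mu(u+1/N)-\mu(u-1/N)}N\to1 .
\]
Hence $\sigma_*=\max_I\sigma$ is $o(N)$, and $h\sigma_*\to0$. Also $\sigma_*\to\infty$, by \eqref{mass}. The derivative of $P_u(E)$ is the covariance of $X$ with the indicator of $E$, so $u\mapsto P_u$ is $\sigma_*/2$-Lipschitz in total variation. If $d_r(P_u)\ge\eta$ at some $u\in I$, then $d_r\ge\eta/2$ within distance $\eta/\sigma_*$ of $u$. For fixed $\eta$ and large $N$, the sum in \eqref{budget} is then at least $(\eta/2)^{p+1}/\sigma_*$, which is not $O(1/N)$. Therefore
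\[
\eta_N=\sup_{u\in I}d_r(P_u)\to0 .
\]

\emph{Step 2: estimates at regular points.}
Let $\Omega=1/\sigma+|K_3|+|K_4|$, and call a sequence $u=u_N\in I_1$ \emph{regular} if $\Omega(u)\to0$. Along such a sequence $Y_u$ has bounded fourth moment, so its limit points have mean $0$, variance $1$ and skewness $0$. They lie in $\cG_4$ by Step~1 and Lemma~\ref{family}(b). Hence $Y_u\to Z$ in law. The tilt by $z$ of the law of $Y_u$ is an affine image of $P_{u+z/\sigma(u)}$, so Lemma~\ref{escape} applies. It gives
\begin{equation}\label{slow}
\sigma(v)/\sigma(u)\to1\quad\text{and}\quad\Omega(v)\to0,\qquad\text{uniformly for }|v-u|\le5/\sigma(u).
\end{equation}
Write $k=k(u)=K_3(u)/2$ and define
\[
\Delta_u(f)=\begin{cases}\E f(Y_u)-\E f(Z)&(r=3),\\ \E f(Y_u)-\E f(Z_{k})&(r=4),\end{cases}
\qquad\quad
\db(u)=\frac1N+\sigma(u)\int_{|v-u|\le2/\sigma(u)}d[v]\,dv .
\]
Note that $\Delta_u(y^r)=R_r(u)$.

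Let $I_*\subset I_0$ be intervals, depending on $N$, with $\sup_{I_*}\Omega\to0$. On $I_*$ we have $\db\le1/N+4\eta_N$. We claim that for each $f\in\cP$ and all large $N$,
\begin{equation}\label{key}
|\Delta_v(f)|\le C_f\,\db(u)\quad(u\in I_*,\ |v-u|\le h),\qquad\quad\int_{I_*}\db^{\,p}\,du\le C/N .
\end{equation}
It is enough to check the first bound along arbitrary sequences of such $u$ and $v$, and both sequences are regular. By the definition of $\db$, there are points $v^\pm\in u\pm[1,2]/\sigma(u)$ with $d[v^\pm]<\db(u)$. Since $h\sigma_*\to0$, the numbers $z^\pm=\sigma(v)([v^\pm]-v)$ lie in $\pm[\frac12,3]$. Lemma~\ref{twotilts}, applied to the law of $Y_v$, gives the first bound. The second follows from Jensen's inequality and Fubini's theorem, because \eqref{slow} gives, for every $v$,
\[
\int_{I_*}\sigma(u)\,\mathbf 1_{\{|v-u|\le2/\sigma(u)\}}\,du\le2\sigma(v)\cdot\frac8{\sigma(v)}=16 .
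\]

\emph{Step 3: all of $I_0$ is regular.}
We find one regular point by the device used in Zalcman's rescaling lemma \cite{Zalcman}. Let $u^0$ maximize $\sigma(u)\operatorname{dist}(u,\partial I_0)$ on $I_0$, and call the maximum $L$. By \eqref{mass}, $L\to\infty$, and so $\sigma(u^0)\to\infty$. For $|z|\le L/2$, maximality gives $\sigma(u^0+z/\sigma(u^0))\le2\sigma(u^0)$. Integrating twice, we get
\begin{equation}\label{subg}
\E\exp(zY_{u^0})\le\exp(2z^2)\qquad(|z|\le L/2).
\end{equation}
Every limit point of $Y_{u^0}$ thus has mean $0$, variance $1$ and an everywhere finite moment-generating function. As it lies in $\cG_4$, it is standard normal. Moments converge by \eqref{subg}, so $u^0$ is regular.

Now put $\delta^2=\Omega(u^0)+\eta_N+(1+\sigma_*)/N$, so that $\delta\to0$. Let $I_*$ be the connected component of $u^0$ in $\{u\in I_0:\Omega(u)\le\delta\}$. Then \eqref{key} applies to $I_*$. If $r=3$, it gives $|K_3|+|K_4|=O(\delta^2)$ on $I_*$ at once. If $r=4$, it gives $R_4=O(\delta^2)$, and \eqref{fisher} gives
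\[
|K_3(u)-K_3(u^0)|\le\sigma_*\int_{I_*}|R_4|\,du=O(\sigma_*/N).
\]
So again $|K_3|+|K_4|=O(\delta^2)$. Integrating $(1/\sigma)'=-K_3/2$ from $u^0$, we conclude that $\Omega=O(\delta^2)$ on $I_*$. For large $N$ this is smaller than $\delta$, so $I_*$ is both open and closed in $I_0$. Hence $I_*=I_0$.

\emph{Step 4: the limit of the cumulants.}
We show that
\begin{equation}\label{cumlim}
N^{1/p}R_r\to\lambda_r\qquad\text{as distributions on the interior of }I_0 .
\end{equation}
Put $w=\sqrt N/\sigma$ and $w_*=(\Lambda'')^{-1/2}$. By \eqref{fisher},
\[
\sqrt N R_3=-2w',\qquad NR_4=-2ww'',\qquad\text{while}\qquad\lambda_3=-2w_*',\qquad\lambda_4=-2w_*w_*''.
\]
By \eqref{mass}, the minimum of $w$ on any fixed subinterval stays bounded. If $r=3$, then $\int_{I_0}w'^2=O(1)$ by \eqref{key}, so the functions $w$ are bounded and equicontinuous. If $r=4$, then $(w^2)''\ge-N|R_4|$, whose integral is bounded. So $w^2$ is the sum of a convex function and a function with bounded $C^1$ norm. The convex part is bounded below, and is bounded above at some point of every fixed subinterval. It is therefore bounded and equi-Lipschitz on compact subsets of the interior.

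In both cases let $w_\infty$ be a locally uniform limit point of $w$. Fatou's lemma and \eqref{mass} give $w_\infty^{-2}\le\Lambda''$ almost everywhere, so $w_\infty\ge w_*>0$. We can then pass to the limit in \eqref{mass} and find $w_\infty=w_*$. Thus $w\to w_*$ locally uniformly, which proves \eqref{cumlim} for $r=3$. For $r=4$, the function $w''=-NR_4/(2w)$ is locally bounded in $L^1$. Hence $(w-w_*)w''\to0$ in $L^1_{\rm loc}$, while two integrations by parts give $w_*w''\to w_*w_*''$ as distributions.

\emph{Step 5: an averaged Edgeworth expansion.}
Let $\cA f=f'-yf$. Differentiating under the integral, with $\sigma'/\sigma=\sigma k$, we find for $f\in\cP$
\begin{equation}\label{stein}
\frac1\sigma\,\frac{d}{du}\E f(Y_u)=-\E\big[\cA f(Y_u)+k\,Y_uf'(Y_u)\big].
\end{equation}
The operator on the right is the Stein operator of $Z_k$. Its expectation under $Z_k$ vanishes, as one sees by applying \eqref{stein} to the tilts \eqref{tiltG}. (For expansions and lower bounds obtained from Stein's equation in other settings, see \cite{Barbour,NP}.) For $r=3$ we now use $\E[Zf'(Z)]=\E f''(Z)$. For $r=4$ we use $k'=\sigma R_4/2$ and Lemma~\ref{family}(a). In both cases, uniformly on $I_0$,
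\begin{equation}\label{dDelta}
\frac1\sigma\,\frac{d}{du}\Delta_u(f)=-\Delta_u(\cA f)-k\,\Delta_u(yf')-R_r\,\frac{\E f^{(r-1)}(Z)+o(1)}{(r-1)!}.
\end{equation}

Let $g$ be smooth, with $g'$ compactly supported. Let $f$ be the bounded solution of $\cA f=g-\E g(Z)$, namely $f(y)=\phi(y)^{-1}\int_{-\infty}^y(g-\E g(Z))\phi$. The equation shows that $f\in\cP$, and Gaussian integration by parts gives $\E g^{(r)}(Z)=-r\,\E f^{(r-1)}(Z)$. Since $k\to0$ uniformly, \eqref{key} and \eqref{dDelta} yield
\[
\Delta_u(g)=R_r\,\frac{\E g^{(r)}(Z)}{r!}-\frac1\sigma\,\frac d{du}\Delta_u(f)+o(\db).
\]
Multiply by a smooth function $\zeta$ supported in the interior of $I_0$ and integrate. After an integration by parts the middle term becomes $\int(\zeta'/\sigma-k\zeta)\,\Delta_u(f)\,du$. This is $o(\int\db)=o(N^{-1/p})$. By \eqref{cumlim},
\begin{equation}\label{edge}
N^{1/p}\Delta_u(g)\to\lambda_r(u)\,\frac{\E g^{(r)}(Z)}{r!}\qquad\text{as distributions in }u.
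\end{equation}
The norm of $L^p(\chi\,du)$ is lower semicontinuous for this convergence, so
\begin{equation}\label{lsc}
\liminf\ N\int_{I_0}|\Delta_{[u]}(g)|^p\chi\,du\ \ge\ \Big|\frac{\E g^{(r)}(Z)}{r!}\Big|^p\int_{I_0}|\lambda_r|^p\chi\,du .
\end{equation}
Here we have replaced $u$ by $[u]$ on the left. This is allowed because \eqref{dDelta}, which by \eqref{slow} holds on $[[u],u]$, and \eqref{key} give $\Delta_u(g)-\Delta_{[u]}(g)=O(h\sigma_*\db(u))=o(\db(u))$.

\emph{Step 6: the choice of $g$.}
For \eqref{gD}, fix $s>\operatorname{var}g(Z)$. The variational formula for relative entropy gives, for all small enough $|z|$,
\[
z\,\Delta_{[u]}(g)\le D(P_{[u]})+\ln\E e^{z(g(Z)-\E g(Z))}\le D(P_{[u]})+sz^2/2 .
\]
Since $\Delta_{[u]}(g)\to0$ uniformly, we may take $z=\Delta_{[u]}(g)/s$. This gives $D(P_{[u]})\ge\Delta_{[u]}(g)^2/(2s)$. Insert this in \eqref{lsc}, let $s\downarrow\operatorname{var}g(Z)$, and let $g\to H_3$ in $L^2(\phi)$. Both $\E g'''(Z)$ and $\operatorname{var}g(Z)$ tend to $6$, and we obtain the constant $1/12$.

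For \eqref{g3} and \eqref{g4}, require that $\E g^{(j)}(Z)=0$ for $1\le j\le r-1$. Choose $G_\theta\in\cG_r$ within $d[u]+N^{-2}$ of the law of $Y_{[u]}$. Let $G_{\tilde\theta}$ be the reference law in the definition of $\Delta_{[u]}$. Both parameters tend to $\theta^0$ uniformly, and \eqref{chart} and \eqref{key} give $|\theta-\tilde\theta|=O(d[u]+\db(u))$. By Lemma~\ref{family}(a), the gradient of $G_\theta g$ along $\cG_r$ vanishes at $\theta^0$. Therefore
\[
|\Delta_{[u]}(g)|\le|\E g(Y_{[u]})-G_\theta g|+|G_\theta g-G_{\tilde\theta}g|\le\|g'\|_{L^1}\,d[u]+o\big(d[u]+\db(u)\big).
\]
With \eqref{lsc}, this proves the bound with $|\E g^{(r)}(Z)|/(r!\,\|g'\|_{L^1})$ in place of $c_r$. Now $\E g^{(j)}(Z)=\int g'H_{j-1}\phi$. The constraints say that $g'$ annihilates the finite-dimensional space $\{q\phi:\deg q\le r-2\}$. By $L^1$--$L^\infty$ duality, the supremum of our ratio over all such $g'\in L^1$ is the constant \eqref{cr}. It is unchanged if $g'$ is restricted to $C_c^\infty$, because a dense subspace remains dense under finitely many continuous linear constraints.

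Finally, $\chi([u])/\chi(u)\to1$ uniformly. Letting $I_0$ increase to $I$ completes the proof.
\end{proof}

\paragraph{\textbf{Convergence rates.}}
We return to the law $P_t$ of $\ln S_tW$. Fix $c>1$, and let $\av$ denote the average over real $t\in[\tau,c\tau]$.

\begin{theorem}\label{speed}
For every $W$ with a light or heavy tail,
\begin{align*}
\liminf_{\tau\to\infty}\ \av\big[N(t)\,D(P_t)\big]&\ge(2-b)^2/12,\\
\liminf_{\tau\to\infty}\ \av\big[N(t)\,d_3(P_t)^2\big]&\ge c_3^2\,(2-b)^2,\\
\liminf_{\tau\to\infty}\ \av\big[N(t)\,d_4(P_t)\big]&\ge c_4\,b\,|2-b|/2 .
\end{align*}
For light tails the same holds for averages over integer $t$. If $\ln W$ has density proportional to $e^{-V(x)}$ on $x\ge1$, all three averages converge to the right-hand sides.
\end{theorem}

We apply Theorem~\ref{general} to the law of $\tau\ln W$, along any sequence $\tau\to\infty$, with $t=\tau u$, $N=N(\tau)$, $I=[1,c]$ and $\chi(u)=u^b$. Then $N\chi(u)=N(t)$. We check below that its hypothesis holds with $\Lambda''(u)=u^{b-2}$. This gives
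\[
\lambda_3=(b-2)\,u^{-b/2},\qquad\lambda_4=\tfrac12b(2-b)\,u^{-b},
\]
and the three inequalities follow.

\paragraph{Positive selection (light tails).}
Let $0<\eta<A$. Beyond some $w_0$, the tail $\mathbb{P}(W>w)$ lies between $e^{-(A+\eta)w^\alpha}$ and $e^{-(A-\eta)w^\alpha}$. Integrating against $tw^{t-1}$ gives
\[
\Gamma(1+t/\alpha)(A+\eta)^{-t/\alpha}-w_0^t\le\E W^t\le\Gamma(1+t/\alpha)(A-\eta)^{-t/\alpha}+w_0^t .
\]
By Stirling's formula, $\psi(t)=(t/\alpha)\big(\ln[t/(\alpha A)]-1\big)+o(t)$. The hypothesis thus holds with $\Lambda(u)=u\ln u$. Integer values of $t$ form a grid in $u$ of mesh $1/\tau=O(1/N)$, so they are covered as well.

\paragraph{Positive selection (heavy tails).}
Kasahara's theorem \cite{Kasahara} states that $-\ln\mathbb{P}(\ln W>x)\sim Bx^\beta$, with $\beta>1$, implies $\psi(t)\sim\sup_{x>0}(tx-Bx^\beta)=t\,m(t)/b$. The hypothesis thus holds with $\Lambda(u)=u^b/[b(b-1)]$. Now $1/\tau\gg1/N$, and integer times are not covered.

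\paragraph{Attainment.}
Let $\ln W$ have density proportional to $e^{-V}$ on $x\geq1$. Write $N=N(t)$ and $x=m(t)+m'(t)^{1/2}y$. For $|y|\le N^{1/20}$, Taylor's formula gives
\[
V(x)-tx=\text{const}+\frac{y^2}2+\frac{v_3y^3}6+\frac{v_4y^4}{24}+O(N^{-3/2}|y|^5),\qquad
v_3=\frac{2-b}{\sqrt N},\quad v_4=\frac{(2-b)(3-2b)}N .
\]
By convexity, the remaining values of $y$ contribute less than any power of $1/N$ to each moment. Expanding the exponential and standardizing, we find $K_3=-v_3+O(N^{-3/2})$ and $K_4=3v_3^2-v_4+O(N^{-3/2})$. Hence
\[
\sqrt N R_3\to b-2,\qquad NR_4\to b(2-b)/2 .
\]
For $|y|\le N^{1/20}/2$, the same expansion gives the density of $Y_t$ as
\begin{equation}\label{laplace}
\phi(y)\Big[1+\frac{K_3}6H_3+\frac{K_4}{24}H_4+\frac{K_3^2}{72}H_6+O\big(N^{-3/2}(1+|y|^9)\big)\Big].
\end{equation}
Let $\rho$ be the ratio of this density to $\phi$, so that $D=\int(\rho\ln\rho-\rho+1)\phi$. The outer region is negligible, because $\ln\rho\le C+y^2/2$. Hence $D(P_t)=K_3^2/12+o(1/N)$.

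The same calculation gives \eqref{laplace} for $Z_k$ whenever $k=O(N^{-1/2})$. The distribution functions of $Y_t$ and of its moment-matched law in $\cG_r$ therefore differ by $-R_rH_{r-1}\phi/r!+o(N^{-1/p})$, uniformly. Shifting the parameters by $(\delta_1,\delta_2,\delta_3)=O(N^{-1/p})$, with $\delta_3=0$ if $r=3$, changes the second distribution function by $-(\delta_1+\delta_2H_1+\delta_3H_2/3)\phi+o(N^{-1/p})$. The best shift gives $d_r(P_t)\le c_r|R_r|+o(N^{-1/p})$. These upper bounds match the lower bounds, and Theorem~\ref{speed} is proved. \qed

For light tails and for $\beta>2$, the approximating law just constructed for $r=4$ has $k<0$, so the third constant is attained inside $\Pi$. For $\beta<2$ it has $k>0$, and the constant is attained by the mirror image of $\Pi$.

\paragraph{Negative selection.}
For bounded $W$ no such lower bound can hold throughout a tail class. By \eqref{tiltG}, a variable in $\Pi$ stays in $\Pi$ with the same $\gamma$, so its error is zero. The same is true of log-normal variables, which explains why the constants vanish at $\beta=2$.

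\paragraph{\textbf{Crossovers and discrete generations.}}
We now turn to the second obstacle. A population made of narrow, well separated clusters spends long periods in one cluster and then crosses over to the next very quickly.

\begin{theorem}\label{jumps}
Fix a light or heavy tail $V$ and a positive function $\epsilon(t)\to0$. Below, $W$ is always required to have tail $V$, and the examples have smooth densities.
\begin{enumerate}
\item[(a)] There is a $W$ with $\av[d_3(P_t)^p]=O\big(\epsilon(\tau)^{-2}N(\tau)^{-1}\big)$ for every $p>0$.
\item[(b)] If the tail is heavy, there is a $W$ with $D(P_t)\le e^{-\epsilon(t)m(t)}$ for all large integers $t$. If moreover $\beta\ne2$, there is no $W$ and no constant $\delta>0$ for which $d_3(P_t)\le e^{-\delta m(t)}$ for all large integers $t$, and likewise for $D(P_t)$.
\item[(c)] If the tail is heavy, then for every law $F$ on $\R$ there is a $W$ such that $\ln S_tW$, suitably centered and scaled, converges to $F$ along the integers. If the tail is light, every non-degenerate limit of this kind is normal.
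\end{enumerate}
\end{theorem}

Take $\epsilon(t)=1/\ln t$ in (a). The $L^p$ mean of $d_3$ is then $o(N^{-1/2})$ for every $p<2$, and that of $d_4\le d_3$ is $o(N^{-1})$ for every $p<1$. So the exponents $2$ and $1$ in Theorem~\ref{speed} are the smallest possible, and the bounds cannot hold pointwise in $t$. For $\beta=2$, some non-normal limits along the integers are known: they are periodic modulations of the Gaussian, which reproduce themselves under size biasing \cite{VSL,AGK}. Our construction adapts the classical use of lacunary series to obtain entire functions of prescribed growth \cite{CK}.

\paragraph{The population.}
Enlarging $\epsilon$ only strengthens the claims. Replacing it by $\sup_{s\ge s_0}\epsilon(s)\min(1,\ln s/\ln t)$ with $s_0$ large, we may assume that $\epsilon(t)$ is nonincreasing and $\epsilon(t)\ln t$ is nondecreasing. Start from a large $s_1\in\mathbb{Z}+\frac12$ and $\rho_1=1$, and define
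\[
s_{j+1}=s_j+\lceil\epsilon(s_j)s_j\rceil,\qquad x_j=m(s_j),\qquad g_j=x_{j+1}-x_j,\qquad\rho_{j+1}=\rho_je^{-s_jg_j}.
\]
Then $s_{j+1}\sim s_j$ and
\begin{equation}\label{gaps}
g_{j+1}\sim g_j\sim\epsilon(s_j)N(s_j)/s_j,\qquad(s_{j+1}-s_j)\,g_j\sim\epsilon(s_j)^2N(s_j)\to\infty .
\end{equation}
We take $s_1$ so large that $g_j\ge g_{j+1}/2$, $g_j>s_j^{-2}$ and $(s_{j+1}-s_j)\min(g_j,g_{j+1})\ge1$ for all $j$. Let $F_j$ be any laws with smooth densities supported in $[x_j-s_j^{-2},x_j]$. We give $\ln W$ the law proportional to $\sum_j\rho_jF_j$.

This variable has the required tail. On $[x_i,x_{i+1}]$ we have $s_i\le V'\le s_{i+1}$, so $-\ln\rho_j=\sum_{i<j}s_ig_i\sim V(x_j)\sim V(x_{j+1})$. For $x_j\le x\le x_{j+1}$, the unnormalized mass above $x$ lies between $\rho_{j+2}$ and $\sum_{i>j}\rho_i\sim\rho_{j+1}$.

Let $t\in[s_{j-1},s_j]$, and let $\ell$ be the distance from $t$ to the nearer endpoint. Successive terms $\rho_ie^{tx_i}$ have ratio $e^{(t-s_i)g_i}$. Moving away from $i=j$, they drop by a factor of at least $e^{\ell g_j/2}$ at the first step, and at least $2$ at each further step. The tilted mass of cluster $i$ is at most $\rho_ie^{tx_i}$, and that of cluster $j$ is at least $\frac12\rho_je^{tx_j}$. Hence $P_t=\sum_i\pi_i\,(F_i)_t$ with
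\begin{equation}\label{weights}
\pi_i\le4\cdot2^{-|i-j|}\,e^{-\ell g_j/2}\qquad(i\ne j).
\end{equation}
At $t=s_j$ itself, the same ratios show that clusters $j$ and $j+1$ have weights tending to $\frac12$. Their widths are $o(g_j)$, so the shape tends to a two-point law. In particular, the tail conditions of \cite{SY} do not by themselves imply a log-normal limit.

\paragraph{Fast convergence.}
Put $L_j=s_j^b$ and $a_j=1/(2L_js_j^2)$. Let $G^j$ be the normal law with mean $x_j-a_jL_j$ and standard deviation $a_j$. Let $F_j$ be proportional to $\omega_jG^j$, where the smooth cut-off $0\le\omega_j\le1$ equals $1$ within $L_j/2$ standard deviations of the mean and $0$ beyond $L_j$. A tilt by $t\le s_j$ moves $G^j$ by less than one standard deviation. So for large $j$,
\[
\|(F_j)_t-G^j_t\|\le1-G^j_t\omega_j\le e^{-L_j},\qquad D\big((F_j)_t\Vert G^j_t\big)\le-\ln G^j_t\omega_j\le e^{-L_j}.
\]
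By \eqref{weights}, $d_3(P_t)\le8e^{-\ell g_j/2}+e^{-L_j}$. The integral of $d_3^p$ over $[s_{j-1},s_j]$ is therefore $O(1/g_j)$. There are $O(1/\epsilon(\tau))$ such intervals meeting $[\tau,c\tau]$, and \eqref{gaps} gives (a).

Now let the tail be heavy and $t$ an integer. Then $\ell\ge\frac12$, and $g_j\sim(b-1)\epsilon(t)m(t)$ satisfies $\ln s_j\ll g_j\ll L_j$. For $i\neq j$, the density of $(F_i)_t$ is at most $Ce^t/a_i$. On its support, minus the log-density of $G^j_t$ is at most $(x_i+x_j+2)^2/a_j^2$. So $D((F_i)_t\Vert G^j_t)\le\max(s_i,s_j)^C$ for some constant $C$. Convexity of relative entropy, \eqref{weights} and $s_{i+1}\sim s_i$ now give
\[
D(P_t)\le e^{-L_j}+O\big(s_j^Ce^{-g_j/4}\big)\le e^{-g_j/5}
\]
for large $j$. Running the construction with $6\epsilon/(b-1)$ in place of $\epsilon$ proves the first half of (b).

\paragraph{No faster convergence.}
Suppose that $W$ has a heavy tail with $\beta\neq2$, and that $d_3(P_t)<e^{-\delta m(t)}$ for all large integers $t$. We show that a similar bound then holds between the integers. Write $m=m(t)$ and $\eta=\delta/10$. Let $Q$ be the law of $\ln S_tW-m$, and let $G$ be a normal law with $\|Q-G\|\le e^{-\delta m}$.

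Kasahara's theorem and convexity give $\mu(t)\sim m(t)$. Hence $\int e^{zy}dQ=e^{o(m)}$, uniformly for bounded $z$. Markov's inequality with a large fixed $|z|$ gives
\[
\int_{|y|>\eta m}e^{|y|}\,dQ\le e^{-\delta m},\qquad\text{and so}\qquad G(|y|>\eta m)\le3e^{-\delta m}.
\]
The second bound forces the mean of $G$ to lie in $[-\eta m,\eta m]$, and its variance to be at most $\eta^2m/\delta\le\eta m$. Thus $\int e^{2|y|}dG\le2e^{4\eta m}$, and the Cauchy--Schwarz inequality gives $\int_{|y|>\eta m}e^{|y|}dG\le\sqrt6\,e^{(2\eta-\delta/2)m}$. Integrating by parts on $[-\eta m,\eta m]$, we obtain
\[
\|e^{zy}(Q-G)\|=O\big(e^{(2\eta-\delta/2)m}\big)\qquad(0\le z\le1).
\]
The total mass of $e^{zy}Q$ is $e^{o(m)}$, and a tilted normal law is normal. So $d_3(P_{t+z})\le e^{-\delta m/4}$ for large $t$ and all $z\in[0,1]$. This contradicts Theorem~\ref{speed}, since $b\ne2$. Pinsker's inequality transfers the conclusion to $D$, and (b) is proved.

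\paragraph{Limiting distributions.}
Given a law $F$ and a heavy tail, choose variables $\xi_j$ with smooth densities supported in $[-j,j]$ which converge in law to $F$. Let $F_j$ be the law of $x_j+(\xi_j-j)/(2js_j^2)$. A tilt by $t\le s_j$ multiplies its density by $1+O(1/s_j)$. At integer times \eqref{weights} gives $\pi_j\to1$, because $g_j\to\infty$. So $P_t-F_j\to0$ in total variation, which proves the first half of (c).

The second half is close to the theorem of \cite{BKR1}, and we give a direct proof. For a light tail, the bound $\sigma_*=o(N)$ of Step~1, which did not use \eqref{budget}, says that $\sigma(t)\to0$. Hence $P_t-P_{\lfloor t\rfloor}\to0$ in total variation, and a limit $F$ along the integers is also a limit along the reals. The bound \eqref{subg} did not use \eqref{budget} either. It gives times $t_n\to\infty$ along which $Y_{t_n}$ converges to a law $Q$ of variance $1$, with convergence of moment-generating functions on all of $\R$. In the same coordinates, the law at time $t_n+z/\sigma(t_n)$ converges to $Q_z$. If $F$ is non-degenerate, convergence of types shows that every $Q_z$ has the type of $F$, and hence the same skewness $K$. By \eqref{fisher}, the standard deviation of $Q_z$ is $1/(1-Kz/2)$ for all real $z$. This forces $K=0$ and a constant variance, so $Q$ is normal. Theorem~\ref{jumps} is proved. \qed

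\begin{table}[h]
\centering
\begin{tabular}{l@{\qquad}c@{\qquad}c}
 & light tail, index $\alpha$ & heavy tail, index $\beta>1$, $\beta\ne2$\\
\hline
least $D$, on average over real $t$ & $\alpha/(12t)$ & $(2-b)^2/[12N(t)]$\\
least $d_4$, on average over real $t$ & $c_4\alpha/(2t)$ & $c_4\,b\,|2-b|/[2N(t)]$\\
least $D$ along generations & $\alpha/(12t)$, on average & $\exp[-o(t^{b-1})]$\\
non-degenerate limits along generations & normal & all laws
\end{tabular}
\caption{The best behavior of $\ln S_tW$ within each tail class. Averages are meant as in Theorem~\ref{speed}, and the entry $\exp[-o(t^{b-1})]$ as in Theorem~\ref{jumps}(b).}
\label{tab}
\end{table}

\paragraph{\textbf{Conclusion.}}
On average over real $t$, the rates proposed in \cite{SY} for positive selection cannot be improved by any choice of ancestral distribution, except at $\beta=2$. Letting $\gamma$ drift reduces the Kolmogorov error from order $N^{-1/2}$ to order $N^{-1}$ in the smooth examples with light tails or $\beta>2$, and no variable with such a tail does better on average. In the smooth light-tailed example the approximating law has $\gamma\sim4t/\alpha$. A good fit with finite $\gamma$ can therefore reflect the strength of selection, and need not indicate an upper endpoint.

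A parallel can be drawn with statistical mechanics, where $u$ is an external field and $\Lambda$ a free energy per particle. For sums of $N$ independent copies of a variable with skewness $\lambda_3$, finite fourth moment and finite entropy, Bobkov, Chistyakov and G\"otze \cite{BCG} proved that $D=\lambda_3^2/(12N)+o(1/N)$. Theorem~\ref{general} shows that, wherever the limiting free energy is $C^4$ with positive curvature, no interaction between the particles can beat this formula on average over the field.

We have considered selection on a single trait. With several traits the tilt is a vector and the takeovers of Theorem~\ref{jumps} occur along hypersurfaces. We leave open the sharp form of \eqref{g4} in that setting.

\end{document}
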